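# The Worst Case of Bayesian Cramér–Rao Observation Selection for Well-Conditioned Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Fisher and Liu select variables to observe by minimizing a Bayesian Cramér–Rao bound in place of the Bayes risk. We determine how much this substitution can lose for smooth posteriors whose negative log-density has Hessian between $A$ and $\kappa A$, for a positive definite $A$. For every observation set, the risk is at most $\rho(\kappa)=(\sqrt{2\kappa+2}-\sqrt\kappa)^2$ times the bound. Over all dimensions this constant is sharp, and no other matrix gives a better two-sided estimate in the semidefinite order. When nuisance parameters are allowed, no selection rule based only on the Fisher matrix has a better approximation ratio. When $A=I$ and there are no nuisance parameters, the loss drops to $O(\kappa^{3/4}\log 2\kappa)$, with a lower bound of order $\sqrt\kappa$. In that setting the Fisher criterion has a polynomially better worst case than criteria built from the Laplace approximation or from the exact covariance.

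## 1 INTRODUCTION

Suppose that $\theta\in\mathbb R^n$ has a known posterior and that at most $k$ of its coordinates may be revealed. Revealing a set $C$ leaves the Bayes risk
$$R_*(C)=\operatorname{tr}\mathbb E\operatorname{cov}(\theta_{\neg C}\mid\theta_C).$$
Wang et al. (2016) proposed to minimize instead the lower bound $B(C)=\operatorname{tr}(Q[\neg C]^{-1})$, where $Q$ is a Bayesian Fisher information matrix. In their continuous experiments $B/R_*$ is at least $0.8$, but they prove no bound on this ratio. We ask how small it can be, and whether another matrix or selection rule would do better.

Some assumption is needed, since a mixture of two distant Gaussians has bounded Fisher information and arbitrarily large variance. We assume that the Hessian of the negative log-posterior lies between $A$ and $\kappa A$. The case $\kappa=1$ consists of the Gaussians, for which $B=R_*$.

**Contribution** We prove that $B(C)\le R_*(C)\le\rho(\kappa)B(C)$ for every $C$, where
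$$\rho(\kappa)=\big(\sqrt{2\kappa+2}-\sqrt\kappa\big)^2 .$$
This is about $1+(\kappa-1)^2/8$ near $\kappa=1$ and about $0.172\kappa$ for large $\kappa$. We construct high-dimensional posteriors that approach this constant. They also show that $Q$ is minimax optimal among all matrices in the semidefinite order. With nuisance parameters, they show that no rule using only the Fisher matrix improves on exact minimization of $B$ in the worst case.

We then show that nuisance parameters change the order of growth. For $A=I$, the worst ratio is linear in $\kappa$ when they are allowed, and lies between $\sqrt\kappa/3$ and $O(\kappa^{3/4}\log2\kappa)$ when they are absent. We do not determine the exponent in the second case. All these bounds are independent of the dimension and the budget.

**Related Work** The Cramér–Rao and Brascamp–Lieb inequalities place the covariance between the inverse mean Hessian and the mean inverse Hessian. Chewi & Pooladian (2023) use this for optimal transport, and Hird et al. (2026) use it to compare Fisher and covariance preconditioners. Adding the matrix Kantorovich inequality (Marshall & Olkin, 1990) gives the factor $(\kappa+1)^2/(4\kappa)$. This is the best earlier bound we know, and it exceeds $\rho(\kappa)$ for every $\kappa>1$.

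Our upper bound applies the Poincaré inequality inside Bochner's formula, an idea found in Cordero-Erausquin et al. (2004) and Hargé (2008). Cordero-Erausquin et al. (2026, Proposition 3.1) obtain a strengthened Brascamp–Lieb inequality in this way for even functions. We need linear functions, for which a mean term must be retained. Section 4 uses convexity along random chords, as in Cover & Zhang (1994), and the polynomial argument of Pisier (1980) for the $K$-convexity constant. Brazitikos (2026) proves related Gaussian comparisons, and Fisher information bounds for averages of log-concave vectors. Information-matrix criteria for selection are also studied by Hashemi et al. (2019) and Doumbouya et al. (2026).

**Outline** Section 2 fixes the setting and the tools. Section 3 proves the sharp bound and its optimality. Section 4 treats posteriors with few nuisance parameters, Section 5 compares three selection criteria, and Section 6 concludes.

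## 2 BACKGROUND

### 2.1 OBSERVATION SELECTION

The data are fixed and omitted from the notation. Let $z=(\theta,\eta)\in\mathbb R^{n}\times\mathbb R^{n'}$, where $\eta$ is a nuisance parameter and $n'\ge0$. The posterior is $p=e^{-V}$ with $V$ smooth. We call it *$\kappa$-conditioned* if, for some positive definite $A$,
$$A\preceq\nabla^2V(z)\preceq\kappa A\qquad\text{for all }z .$$
As in Wang et al. (2016), put
$$H=\mathbb E\nabla^2V,\qquad Q=H_{\theta\theta}-H_{\theta\eta}H_{\eta\eta}^{-1}H_{\eta\theta},$$
so that $Q=H$ when $n'=0$. For $C\subsetneq[n]$, let $Q[\neg C]$ be the principal submatrix on the complement of $C$, and let $M(C)=\mathbb E\operatorname{cov}(\theta_{\neg C}\mid\theta_C)$. The Bayesian Cramér–Rao (CR) bound in matrix form is
$$Q[\neg C]^{-1}\preceq M(C). \tag{1}$$

Suppose that $R_*\le\alpha B$ for all sets. Let $\hat C$ minimize $B$ and $C^*$ minimize $R_*$ over $|C|\le k$. Then
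$$R_*(\hat C)\le\alpha B(\hat C)\le\alpha B(C^*)\le\alpha R_*(C^*). \tag{2}$$
Our guarantees concern this exact minimizer, with $H$ known exactly. Errors from greedy search or from Monte Carlo are separate.

### 2.2 LOG-CONCAVE DISTRIBUTIONS

Let $e^{-V}$ be a density on $\mathbb R^d$ with $V\in C^2$, and let $G=\nabla^2V$ lie between two positive multiples of $I$. We use the following known facts.

**(F1)** We have $\operatorname{var}f\le\mathbb E[\nabla f^\top G^{-1}\nabla f]$ (Brascamp & Lieb, 1976). If $G\succeq I$, this gives the Poincaré inequality $\operatorname{var}f\le\mathbb E|\nabla f|^2$.

**(F2)** For a $C^1$ vector field $w$ with bounded derivative, put $\delta(w)=w^\top\nabla V-\operatorname{div}w$. Integration by parts gives $\mathbb E\delta(w)=0$, $\mathbb E[z\,\delta(w)]=\mathbb Ew$ and
$$\mathbb E\,\delta(w)^2=\mathbb E\big[\operatorname{tr}((\nabla w)^2)+w^\top Gw\big].$$
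For smooth $V$, the functions $\delta(\nabla\varphi)$ with $\varphi\in C_c^\infty$ are dense among the mean-zero functions of $L^2(e^{-V})$ (Cordero-Erausquin et al., 2004).

**(F3)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Gaussian convolution preserves strong log-concavity, possibly with a smaller constant.

**(F4)** If $G\succeq I$, the optimal transport map $S$ from $\mathcal N(0,I)$ to $e^{-V}$ has a symmetric derivative with $0\preceq\nabla S\preceq I$ almost everywhere (Caffarelli, 2000).

**(F5)** If $G\preceq\kappa I$, the Fisher information has trace at most $\kappa d$, so the differential entropy is at least $\frac d2\log(2\pi e/\kappa)$ (Stam, 1959).

## 3 THE SHARP REVERSE BAYESIAN CR BOUND

### 3.1 THE GUARANTEE

**Proposition 1.** *For every $\kappa$-conditioned posterior, with or without nuisance parameters, and every $C\subsetneq[n]$,*
$$Q[\neg C]^{-1}\preceq M(C)\preceq\rho(\kappa)\,Q[\neg C]^{-1}.$$
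*In particular, a minimizer of $B$ has Bayes risk at most $\rho(\kappa)$ times the optimum.*

*Proof.* Let $\Sigma=\operatorname{cov}(z)$. We first show that
$$\Sigma\preceq\rho(\kappa)H^{-1}. \tag{3}$$
This statement is invariant under linear changes of $z$, so we may take $A=I$.

Put $K=\mathbb E(G+I)^{-1}$. Let $w=\nabla\varphi$ with $\varphi\in C_c^\infty$, and let $\bar w=\mathbb Ew$. The matrix $\nabla w$ is symmetric. Hence (F2), with the Poincaré inequality applied to each coordinate of $w$, gives
$$\mathbb E\,\delta(w)^2\ge\mathbb E[w^\top(G+I)w]-|\bar w|^2\ge\bar w^\top(K^{-1}-I)\bar w .$$
The second step averages the inequality $w^\top(G+I)w\ge2a^\top w-a^\top(G+I)^{-1}a$ with $a=K^{-1}\bar w$.

Fix a vector $u$ and let $\delta(w)\to u^\top(z-\mathbb Ez)$ in $L^2$. Then $\bar w=\mathbb E[z\,\delta(w)]\to\Sigma u$. We obtain $\Sigma\succeq\Sigma(K^{-1}-I)\Sigma$, that is, $\Sigma^{-1}\succeq K^{-1}-I$.

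On $[1,\kappa]$, the convex function $1/(x+1)$ lies below its chord $(\kappa+2-x)/(2\kappa+2)$. Thus $K\preceq((\kappa+2)I-H)/(2\kappa+2)$, and
$$\Sigma^{-1}\succeq(\kappa I+H)\big((\kappa+2)I-H\big)^{-1}.$$
For each eigenvalue $\lambda\in[1,\kappa]$ of $H$,
$$\frac{\lambda(\kappa+2-\lambda)}{\kappa+\lambda}=3\kappa+2-(\kappa+\lambda)-\frac{2\kappa(\kappa+1)}{\kappa+\lambda}\le\rho(\kappa), \tag{4}$$
with equality at $\lambda=\sqrt{2\kappa(\kappa+1)}-\kappa$. This proves (3).

Now return to the original coordinates and let $P=\Sigma_{\theta\theta}^{-1}$. The $\theta\theta$-block of (3) gives $P\succeq Q/\rho(\kappa)$. The best affine predictor of $\theta_{\neg C}$ from $\theta_C$ has error covariance $P[\neg C]^{-1}$, so
$$M(C)\preceq P[\neg C]^{-1}\preceq\rho(\kappa)\,Q[\neg C]^{-1}. \tag{5}$$
The remaining claims are (1) and (2). □

### 3.2 AN EXTREMAL POSTERIOR

The example couples a scalar $t$ to the length of a high-dimensional vector $y$. The length is uncorrelated with every coordinate of $y$, and its Hessian is small enough that the coupling preserves log-concavity.

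**Proposition 2.** *Let $\kappa>1$ and $\varepsilon>0$. There is a density of $(t,y)\in\mathbb R\times\mathbb R^N$ that is $\kappa$-conditioned with $A=I$ and has the following properties.*

*(i). The matrices $H$ and $\Sigma$ are diagonal, and $\operatorname{var}(y_i)>\operatorname{var}(t)$ for all $i$.*

*(ii). With $v=\mathbb E\operatorname{var}(t\mid y)$, we have $v\ge1/H_{tt}$ and $\operatorname{var}(t)\ge(\rho(\kappa)-\varepsilon)\,v$.*

*Proof.* Choose $\kappa_0\in(1,\kappa)$ with $\rho(\kappa_0)>\rho(\kappa)-\varepsilon$. Put $\lambda=\sqrt{2\kappa_0(\kappa_0+1)}-\kappa_0$, which lies in $(1,\kappa_0)$. Let $a=\sqrt{\lambda-1}$ and $b=\sqrt{\kappa_0-\lambda}$. Define
$$F(y)=\sqrt{|y|^2+\sqrt N}-\sqrt{N+\sqrt N},\qquad\chi(s)=N^{1/4}\Big(\sqrt{1+N^{-1/4}s^2}-1\Big),$$
$$V(t,y)=\tfrac12t^2+\tfrac12|y|^2+\chi\big(at-bF(y)\big)+\text{const}.$$

We have $|\nabla F|\le1$, $\|\nabla^2F\|\le N^{-1/4}$, $0\le\chi''\le1$ and $|\chi'|\le N^{1/8}$. With $\xi=(a,-b\nabla F)$,
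$$\nabla^2V=I+\chi''\,\xi\xi^\top-b\chi'\,(0\oplus\nabla^2F).$$
Since $|\xi|^2\le\kappa_0-1$, all eigenvalues lie in $[1-bN^{-1/8},\,\kappa_0+bN^{-1/8}]$. For large $N$ the ratio of these endpoints is at most $\kappa$. A common rescaling of all coordinates then gives $A=I$ and does not affect (i) or (ii), so we compute with the unscaled $V$.

Under the standard Gaussian measure, $(t,F)$ converges in law to $\mathcal N(0,\operatorname{diag}(1,\frac12))$ as $N\to\infty$. Its fourth moments are bounded, because $|F|\le\big||y|^2-N\big|/\sqrt N$. The posterior reweights this measure by $e^{-\chi}\le1$, and $\chi(s)\to s^2/2$ locally uniformly. Under the posterior, $(t,F)$ therefore converges in law and in second moments to the centered Gaussian with precision matrix
$$\begin{pmatrix}1+a^2&-ab\\-ab&2+b^2\end{pmatrix}.$$
The weights are uniformly bounded after normalization, so also $\mathbb E|y|^2/N\to1$. It follows that
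$$\operatorname{var}(t)\to\frac{2+b^2}{2+2a^2+b^2}=\frac{\kappa_0+2-\lambda}{\kappa_0+\lambda}<1,\qquad v\le\mathbb E\Big(t-\frac{ab}{\lambda}F\Big)^2\to\frac1\lambda .$$
By the equality case of (4), $\liminf\operatorname{var}(t)/v\ge\rho(\kappa_0)$. The bound $v\ge1/H_{tt}$ is (1).

Finally, $V$ is invariant under orthogonal transformations of $y$. This makes $H$ and $\Sigma$ diagonal and gives $\operatorname{var}(y_i)\to1$. □

### 3.3 LIMITS ON IMPROVEMENT

**Proposition 3.** *Let $\kappa>1$ and $\varepsilon>0$. All posteriors below are $\kappa$-conditioned.*

*(i). There is a posterior with $A=I$ and $n'>0$, and another with diagonal $A$ and $n'=0$, for which $R_*(\emptyset)\ge(\rho(\kappa)-\varepsilon)B(\emptyset)$.*

*(ii). There is a posterior with $A=I$ and $n'=0$ such that, if any positive definite $\tilde Q$ satisfies*
$$\tilde Q[\neg C]^{-1}\preceq M(C)\preceq\alpha\,\tilde Q[\neg C]^{-1}\quad\text{for all }C\subsetneq[n],$$
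*then $\alpha\ge\rho(\kappa)-\varepsilon$.*

*(iii). Consider any selection rule, possibly randomized, that sees only $H$, $n$ and $k$. There are a budget and a posterior with $A=I$, $n'>0$ and diagonal $H$ on which its expected risk is at least $\rho(\kappa)-\varepsilon$ times the optimum.*

*Proof.* Use the density of Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$.

(i). With $\theta=t$ and $\eta=y$, we have $B(\emptyset)=1/H_{tt}\le v$ and $R_*(\emptyset)=\operatorname{var}(t)$. For the second posterior take $\theta=(t,\sigma y)$. Then $B(\emptyset)\le v+\sigma^2N$ and $R_*(\emptyset)\ge\operatorname{var}(t)$, so a small $\sigma$ suffices.

(ii). Take $\theta=(t,y)$. The lower inequality, with all of $y$ observed, gives $1/\tilde Q_{tt}\le v$. The upper inequality at $C=\emptyset$ gives $\tilde Q\preceq\alpha\Sigma^{-1}$. Since $\Sigma$ is diagonal, $\tilde Q_{tt}\le\alpha/\operatorname{var}(t)$. Hence $\alpha\ge\operatorname{var}(t)/v$.

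(iii). Take $n$ independent blocks $(t^{(i)},y^{(i)})$. Block $j$ is Gaussian with precision equal to the Fisher matrix of Proposition 2, and every other block has the density of that proposition. Let $\theta$ consist of the $t^{(i)}$, let $\eta$ consist of the $y^{(i)}$, and set $k=n-1$.

The joint Fisher matrix does not depend on $j$. So for some $j$, the rule outputs $[n]\setminus\{j\}$ with probability at most $1/n$. That set has risk $1/H_{tt}\le v$, while every other feasible set has risk at least $\operatorname{var}(t)$. The expected ratio is at least $(1-1/n)(\rho(\kappa)-\varepsilon/2)$, which suffices for large $n$. □

**Remark** Part (iii) covers Algorithm 1 of Wang et al. (2016), run with the exact $H$. On these instances $Q$ is diagonal, so their submodularity condition holds and greedy search minimizes $B$ exactly. The whole loss comes from replacing $R_*$ by $B$.

## 4 POSTERIORS WITH FEW NUISANCE PARAMETERS

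In Proposition 3(i), the coordinates of $y$ are either nuisance parameters or too small to affect the risk. We now show that the gap cannot be linear in $\kappa$ if $A=I$ and nuisance parameters are few.

**Proposition 4.** *Let the posterior be $\kappa$-conditioned with $A=I$. Put $\ell=\lceil\log2\kappa\rceil$ and $m=|\neg C|+n'$. For every $C\subsetneq[n]$,*
$$R_*(C)^2\le100\,\ell^2\sqrt\kappa\;m\,B(C), \tag{6}$$
*and consequently*
$$R_*(C)\le10\,\ell\,\kappa^{3/4}\sqrt{1+n'/|\neg C|}\;B(C). \tag{7}$$

*Proof.* Write $T=(\theta_{\neg C},\eta)\in\mathbb R^m$, $Y=\theta_C$ and $J=H_{TT}$. Identify $u\in\mathbb R^m$ with a shift of the $T$-coordinates, and define
$$\psi(u)=-\log\int\sqrt{p(z+u)\,p(z-u)}\,dz .$$
This function is even and nonnegative, and it is convex by (F3). The upper bound on the Hessian gives $\psi(u)\le\kappa|u|^2/2$. We bound $\psi$ from above on long Gaussian shifts and from below on short ones, and compare the two by convexity.

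*Step 1: random chords.* Let $S_y$ be the optimal transport map from $\mathcal N(0,I_m)$ to the law of $T$ given $Y=y$. Let $Z,Z'$ be standard Gaussian vectors, with $Y,Z,Z'$ independent. Realize $T=S_Y(Z)$, and put $T'=S_Y(Z')$ and $u=(T-T')/2$.

Let $D=\mathbb E\nabla S_Y(Z)$. Gaussian integration by parts, (F4) and the Gaussian Poincaré inequality give
$$\mathbb E[uZ^\top]=D/2,\qquad I\succeq D\succeq\mathbb E(\nabla S_Y(Z))^2\succeq\mathbb E\operatorname{cov}(T\mid Y). \tag{8}$$

Write $h$ for differential entropy. For any function $\phi$ and density $q$, we have $-\log\int e^{-\phi}\le\mathbb E_q\phi-h(q)$. Apply this with $\phi(z)=\frac12V(z+u)+\frac12V(z-u)$, taking $q$ to be the law of $((T+T')/2,Y)$ given $u$. Since $\mathbb EV=h(T,Y)$, averaging over $u$ yields
$$\mathbb E\psi(u)\le h(T,Y)-h(T,Y\mid T-T')=h(T-T')-h(T\mid Y)\le\frac{m\ell}2. \tag{9}$$
The equality uses $h(T,Y,T-T')=h(T,Y)+h(T\mid Y)$. The last inequality uses $\operatorname{cov}(T-T')\preceq2I$, the Gaussian maximum entropy bound, and (F5) for each conditional law.

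*Step 2: Gaussian shifts.* This step is Pisier's argument. Expand $f(Z)=\mathbb E[u\mid Z]=\sum_jf_j$ by Hermite degree. Then $f_0=0$, $f_1=DZ/2$ and $\mathbb E|f|^2\le m/2$. For $|r|\le1$, the function $P_rf=\sum_jr^jf_j$ is a conditional expectation of a random vector with the law of $f(Z)$. Jensen's inequality and (9) give $\mathbb E\psi(P_rf)\le m\ell/2$.

Bernstein's inequality states that $|\pi'(0)|\le2\ell\max_{|r|\le1/2}|\pi(r)|$ for polynomials $\pi$ of degree at most $\ell$. By Hahn–Banach, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ of total variation at most $2\ell$ with $\int r^j\,d\mu=\mathbf 1_{\{j=1\}}$ for $0\le j\le\ell$. Hence
$$\frac1{2\ell}\int P_rf\,d\mu(r)=\frac{DZ}{4\ell}+e,\qquad\mathbb E|e|^2\le4^{-\ell-1}\,\frac m2 .$$
Since $\psi$ is even and convex with $\psi(0)=0$, its mean on the left-hand side is at most $m\ell/2$. Since $4^\ell\ge\kappa$, we also have $\mathbb E\psi(-e)\le m/16$. Taking the midpoint of these two random vectors gives
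$$\mathbb E\psi\big(DZ/(8\ell)\big)\le m\ell/2. \tag{10}$$

*Step 3: short shifts.* We claim that every $m\times m$ matrix $W$ with $\|W\|^2\le1/\kappa$ satisfies
$$\mathbb E\psi(WZ)\ge\operatorname{tr}(W^\top JW)/25. \tag{11}$$
Pad $W$ with zero rows so that it maps into the full space, and let $\Delta_W\phi=\operatorname{tr}(W^\top\nabla^2\phi\,W)$. Put $\phi_s(z)=\mathbb E\sqrt{p(z+\sqrt{2s}\,WZ)}$, so that $\partial_s\phi_s=\Delta_W\phi_s$. Define
$$\Psi(s)=-\log\|\phi_s\|_2^2=-\log\mathbb Ee^{-\psi(\sqrt s\,WZ)} .$$
Then $\Psi(0)=0$, and $\Psi(1)\le\mathbb E\psi(WZ)$ by Jensen's inequality. Since $\sqrt p$ has square-integrable second derivatives, $\Psi$ is $C^2$ on $[0,1]$.

Write $\phi_s^2/\|\phi_s\|_2^2=e^{-V_s}$ and $G_s=\nabla^2V_s$. By (F3), $G_s$ is uniformly positive definite. Also $G_s\preceq\kappa I$, because $\phi_s(z)e^{\kappa|z|^2/4}$ is an average of log-convex functions. Therefore $0\preceq W^\top G_sW\preceq I$.

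Let $\mathbb E_s$ and $\operatorname{var}_s$ refer to the density $e^{-V_s}$. Put $g=|W^\top\nabla V_s|^2$ and $w=WW^\top\nabla V_s$. Then $\delta(w)=g-\Delta_WV_s$ has mean zero, and $w^\top G_sw\le g$. By (F1) and (F2),
$$\operatorname{var}_s(g)\le4\,\mathbb E_s[w^\top G_sw]\le4\,\mathbb E_sg,$$
$$\mathbb E_s\delta(w)^2=\mathbb E_s\big[\operatorname{tr}((W^\top G_sW)^2)+w^\top G_sw\big]\le\mathbb E_s[\Delta_WV_s+g]=2\,\mathbb E_sg .$$
Now $q:=-\Delta_W\phi_s/\phi_s=g/4-\delta(w)/2$. Differentiating $\Psi$ gives
$$\Psi'=2\,\mathbb E_sq=\tfrac12\mathbb E_sg,\qquad\Psi''=-4\operatorname{var}_s(q)\ge-6\,\mathbb E_sg=-12\Psi' .$$
Thus $\Psi(1)\ge\Psi'(0)(1-e^{-12})/12$. Since $\Psi'(0)=\frac12\operatorname{tr}(W^\top JW)$, this proves (11).

*Step 4: comparison.* If $\sqrt\kappa\ge8\ell$, then (11), convexity and (10) give
$$\frac{\operatorname{tr}(DJD)}{25\kappa}\le\mathbb E\psi\Big(\frac{DZ}{\sqrt\kappa}\Big)\le\frac{8\ell}{\sqrt\kappa}\cdot\frac{m\ell}2 .$$
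Otherwise $\operatorname{tr}(DJD)\le\kappa m\le8\ell\sqrt\kappa\,m$. In both cases $\operatorname{tr}(DJD)\le100\ell^2\sqrt\kappa\,m$.

Let $\Pi$ project onto the coordinates $\theta_{\neg C}$ of $T$. The Schur complement formula gives $B(C)=\operatorname{tr}(\Pi J^{-1})$. By (8) and Cauchy–Schwarz,
$$R_*(C)^2\le\big(\operatorname{tr}\Pi D\big)^2\le\operatorname{tr}(\Pi J^{-1})\operatorname{tr}(DJD).$$
This is (6). Since $Q\preceq\kappa I$, we have $B(C)\ge|\neg C|/\kappa$, and (7) follows. □

**Example** Take the scalar density proportional to $e^{-t^2/2}$ for $t\ge0$ and to $e^{-\kappa t^2/2}$ for $t<0$. Its Fisher information is $\sqrt\kappa$, and its variance is
$$(1-2/\pi)(1-\kappa^{-1/2})^2+\kappa^{-1/2}\ge1-2/\pi>1/3 .$$
Mollifying the potential makes it smooth, keeps it $\kappa$-conditioned, and changes both quantities arbitrarily little. For $m$ independent copies we get $R_*(\emptyset)^2\ge\sqrt\kappa\,mB(\emptyset)/9$. So (6) is sharp up to a factor $O(\ell^2)$.

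**Remark** By (7), when $A=I$, a gap linear in $\kappa$ requires $\Omega(\sqrt\kappa/\ell^2)$ nuisance parameters per unobserved variable as $\kappa\to\infty$.

## 5 APPLICATIONS

We compare three rules that minimize $\operatorname{tr}(P[\neg C]^{-1})$ over $|C|\le k$. They take $P$ to be the Hessian at the mode (the Laplace baseline of Wang et al.), the inverse of the exact covariance, or the Fisher matrix. The *worst-case ratio* of a rule is the supremum of $R_*(\hat C)/R_*(C^*)$ over posteriors, dimensions, budgets $k<n$ and minimizers $\hat C$.

**Proposition 5.** *Let $\kappa>1$. Over $\kappa$-conditioned posteriors with $A=I$ and no nuisance parameters, the worst-case ratios are as follows.*

| Matrix $P$ | Worst-case ratio |
|---|---|
| Hessian at the mode | exactly $\kappa$ |
| Inverse covariance | exactly $\rho(\kappa)$ |
| Fisher matrix | between $\sqrt\kappa/3$ and $\min\{\rho(\kappa),\,10\ell\kappa^{3/4}\}$ |

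*Proof.* For the first row, every minimizer has size $k$ and so has risk at most $n-k$ by (F1). Every feasible set has risk at least $(n-k)/\kappa$ by (1). For the lower bound, take $k=1$ and two independent symmetric coordinates. The first has curvature $1$ outside a tiny interval around its mode, and curvature $\kappa$ at the mode. The second has these values reversed. The rule observes the second coordinate. As the intervals shrink, its risk tends to $1$, while the optimum tends to $1/\kappa$.

For the second row, (5) and (1) give $R_*(C)\le\operatorname{tr}(P[\neg C]^{-1})\le\rho(\kappa)R_*(C)$, which implies the upper bound. For the lower bound, take $(t,y)$ from Proposition 2 with $\varepsilon<\rho(\kappa)-1$. Append an independent Gaussian coordinate $x$ with variance slightly below $\operatorname{var}(t)$. This preserves the conditioning, since $1/\kappa\le v<\operatorname{var}(t)\le1$. Set $k=n-1$. The covariance is diagonal and $x$ has the smallest variance, so the rule leaves $x$ unobserved. Leaving $t$ unobserved has risk $v$, so the ratio approaches $\operatorname{var}(t)/v\ge\rho(\kappa)-\varepsilon$.

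For the third row, the upper bound follows from (2) and Propositions 1 and 4. For the lower bound, pair the mollified scalar Example with an independent Gaussian whose variance slightly exceeds $\kappa^{-1/2}$, and set $k=1$. The rule observes the Gaussian and has risk above $1/3$. The other choice has risk arbitrarily close to $\kappa^{-1/2}$. □

On this class, the Fisher criterion therefore has a polynomially better worst case than a Gaussian fit with the exact covariance. The separation is asymptotic: with our constants, (7) improves on $\rho(\kappa)$ only for very large $\kappa$.

## 6 CONCLUSION

Over all $\kappa$-conditioned posteriors, with nuisance parameters allowed, the Bayesian CR criterion loses exactly the factor $\rho(\kappa)$ in the worst case. Neither another matrix, in the semidefinite sense, nor another rule based only on the Fisher matrix can reduce this factor. For $A=I$ without nuisance parameters, the loss is sublinear in $\kappa$, and its exponent remains open between $1/2$ and $3/4$. Our results do not address the discrete bound of Wang et al. (2016).
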